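# Stationary States of the Batch Minority Game with Decision Noise: Hidden Detailed Balance and Condensation of the Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the batch minority game with random external information and additive logistic decision noise, sending time to infinity before the number $N$ of agents. The control parameters are the ratio $\alpha=p/N$, where $p$ is the number of information values, the noise levels and the initial strategy biases. We prove the following. (i) With anti-correlated strategies, uniform noise and no bias, the game obeys detailed balance. For every $\alpha<1$ the strategy choices then follow asymptotically the Gibbs law of the Hopfield model, which gives the volatility $\sigma^2$ exactly at all but countably many temperatures. (ii) With the usual independent strategies and uniform noise, the stationary state has an explicit rate function in the limit $\alpha\to0$, and any volatility of order $1/\alpha$ is carried by finitely many information values. If the noise is then sent to zero, $\alpha\sigma^2\to1/3$ for an unbiased start, and the high-volatility state ends at bias $1/4$. At fixed times, in contrast, $\alpha\sigma^2$ cannot exceed $1/\pi$ as $\alpha\to0$, so the limits of long times and many agents do not commute. (iii) With inhomogeneous noise levels, bounded away from zero and infinity, and no bias, the bids condense in the limit $\alpha\to0$ precisely when the mean inverse temperature exceeds 2.

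## I. Introduction

The Minority Game [1] describes $N$ traders who receive the same public information, which takes one of $p=\alpha N$ values, and who each try to be on the minority side of a market. Its main observable is the volatility $\sigma^2$. As $\alpha$ is lowered, the game passes through a phase transition [2] into a regime where the volatility depends on the initial conditions and can far exceed that of random trading. The information may be drawn at random [3], and decision noise damps the large fluctuations [4]. The transition was located by the replica method [5]. Heimel and Coolen [6] derived generating functional equations for the batch version of the game, and Coolen, Heimel and Sherrington [7] extended them to agents with individual noise levels.

Two problems were left open in [7]: an exact expression for the volatility, and the stationary state below the transition. The obstacle usually named is the absence of detailed balance. Even for small $\alpha$, two different constants appear in the literature. The generating functional theory gives $\sigma^2\simeq1/(\pi\alpha)$ without initial bias, and a high-volatility solution up to bias $(2\pi e)^{-1/2}\approx0.242$ [6]. The heuristic crowd-anticrowd theory of the original game gives the upper estimate $\sigma^2\simeq1/(3\alpha)$ [8]. For anti-correlated strategies, Galla and Sherrington [9] found a persistently oscillating state, but only bounds on its volatility.

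This paper shows that the batch game with logistic noise has a hidden equilibrium structure. For anti-correlated strategies, uniform noise and no bias, the structure is exact and leads to the Hopfield model (Theorem 1). The interaction has the attractive sign, opposite to that of the Hamiltonian in [5], so the stationary state favours large volatility. For independent strategies, detailed balance survives at the level of large deviations as $\alpha\to0$. For uniform noise this determines the stationary state at every temperature and every bounded bias (Theorem 3). In that limit any volatility of order $1/\alpha$ condenses on finitely many information values, which never happens at fixed times (Theorem 2). Condensation persists for inhomogeneous noise without bias, above a sharp threshold (Theorem 4). For weak uniform noise and no bias, the largest excess demands are $N/2,N/4,N/8,\dots$, and the constant is $1/3$ (Theorem 5). The two constants thus belong to the two orders of limits.

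Several ingredients have precedents. The reversibility calculation resembles Peretto's for parallel neural dynamics [10], and the update acts like Adler's over-relaxation [11]. Functionals attached to two-cycles appear in [12] and, for gradient descent, in [13]. We use a flux argument in the style of Freidlin and Wentzell [14], on a compactification in the spirit of [15]. A related split into a few retained patterns and a Gaussian remainder is used in [16]. Geometric sequences of overlaps are known from Hopfield networks with diluted patterns [17]. Cascades of oscillations and demand peaks of height $N/2$ were found in on-line games with few information values [18,19]. The inequality behind the constant $1/3$ is a form of the classical bound on Gini's mean difference [20].

## II. Model Definitions

Agent $i$ owns two strategies $R_{i1},R_{i2}\in\{-1,1\}^p$. We put $\omega_i=(R_{i1}+R_{i2})/2$ and $\xi_i=(R_{i1}-R_{i2})/2$. In the *standard* game all entries of all strategies are independent uniform signs. In the *anti-correlated* game $R_{i1}$ is drawn in the same way and $R_{i2}=-R_{i1}$. The score differences follow the batch equation of [7],

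$$q_i(t+1)=q_i(t)-2\xi_i\cdot a(t),\qquad a(t)=\bar\omega+m(s(t)),\tag{1}$$

where $\bar\omega=N^{-1}\sum_j\omega_j$ and $m(s)=N^{-1}\sum_js_j\xi_j$. Thus $Na^\mu$ is the excess demand under information $\mu$.

The choices are $s_i(t)=\mathrm{sgn}[q_i(t)+z_i(t)/\beta_i]$, with independent $z_i(t)$ of density $\frac12(1-\tanh^2z)$. Equivalently, $\Pr(s_i=\pm1)\propto e^{\pm\beta_iq_i}$. The pairs $(\beta_i,q_i(0))$ are drawn independently of each other and of the strategies, from a law $W$ with compact support in $(0,\infty)\times\mathbb R$. We write $\beta_-\le\beta_+$ for the extreme inverse temperatures. A *sample* is a realisation of these pairs and of the strategies.

The scores have the form $q_i(t)=q_i(0)+\xi_i\cdot x(t)$, where

$$x(t+1)=x(t)-2a(t),\qquad x(0)=0.\tag{2}$$

This is a Markov chain on the lattice $(2/N)\mathbb Z^p$. The volatility at time $t$ is $\sigma_t^2=|a(t)|^2/\alpha$. In the cases treated below the chain has a unique stationary law $\pi$, and $\sigma^2$ denotes the stationary mean of $\sigma_t^2$, which is also its long-time average. The stationary mean of $a$ vanishes by (2).

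## III. Detailed Balance for Anti-Correlated Strategies

Let $\omega_i=0$, $\beta_i=\beta$ and $q_i(0)=0$. Every step has positive probability, and the steps come in opposite pairs. The chain is therefore irreducible on the group $\Lambda$ generated by the vectors $2m(s)$. On $\Lambda$ define the probability law

$$\pi(x)\propto e^{-\beta N|x|^2/2}\prod_i2\cosh(\beta\xi_i\cdot x).\tag{3}$$

The product is the normalising factor of $\Pr(s|x)$. With $m=m(s)$ and $x'=x-2m$, it follows that

$$\pi(x)\Pr(s|x)\propto e^{-\beta N|x|^2/2+\beta Nm\cdot x}=e^{-\beta Nx\cdot x'/2}.\tag{4}$$

The last expression is invariant under $(x,s)\mapsto(x',-s)$, which reverses the step. This is detailed balance. Summing (4) over $x$ gives the stationary law of the choices,

$$\Pr(s)\propto e^{\beta N|m(s)|^2/2}\,\Theta(m(s)),\qquad\Theta(m)=\sum_{x\in\Lambda}e^{-\beta N|x-m|^2/2}.\tag{5}$$

We now show that $\Theta$ is almost constant if $\alpha<1$. Regard the $\xi_i$ as the columns of a matrix, and change the signs of rows and columns so that the first row and column consist of ones. For $i\ge2$ we then have $\xi_1-\xi_i=2(0,M_i)$, where the $M_i$ are independent and uniform in $\{0,1\}^{p-1}$.

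Nguyen and Wood [21] proved that, for fixed $k\geq1$, $n+k$ independent uniform vectors in $\{0,1\}^n$ generate $\mathbb Z^n$ with probability tending to $\prod_{j>k}\zeta(j)^{-1}$. Since $N-p\to\infty$, the $M_i$ generate $\mathbb Z^{p-1}$ with probability tending to one. The group generated by the $\xi_i$ then contains $2\mathbb Z^p$.

Flipping one $s_i$ shows that $4\xi_i/N\in\Lambda$. Hence $\Lambda$ is a finite union of cosets of $(8/N)\mathbb Z^p$. Poisson summation in each coordinate, on each coset, gives

$$\Theta(m)=\text{const}\times\big[1+O(Ne^{-\pi^2N/(32\beta)})\big]$$

uniformly in $m$.

The remaining weight in (5) is that of the Hopfield model with patterns $\xi^1,\dots,\xi^p$. Its free energy

$$f_N(\beta)=N^{-1}\log\Big[2^{-N}\sum_se^{\beta N|m(s)|^2/2}\Big]$$

is convex, and $2f_N'(\beta)$ is the Gibbs mean of $|m|^2$. By Theorem 1.1 of the preprint [16], $f_N$ converges almost surely, for all $\alpha,\beta>0$, to a function $f(\alpha,\beta)$ given there by an explicit variational formula. For $\beta(1+\sqrt\alpha)<1$ one has $f=-\frac\alpha2\log(1-\beta)$ [22]. Derivatives of convex functions converge wherever the limit is differentiable, so we have proved the following.

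**Theorem 1.** *The anti-correlated game with $\beta_i=\beta$ and $q_i(0)=0$ obeys detailed balance with respect to (3), for every sample. Let $0<\alpha<1$. With probability tending to one, the stationary law of $s$ equals the Hopfield Gibbs law at inverse temperature $\beta$, up to a factor $1+O(Ne^{-\pi^2N/(32\beta)})$. At every $\beta$ where $f$ is differentiable, and so at all but countably many,*

$$\sigma^2\to\frac2\alpha\,\frac{\partial f(\alpha,\beta)}{\partial\beta}\quad\text{in probability}.$$

*In particular $\sigma^2\to1/(1-\beta)$ if $\beta(1+\sqrt\alpha)<1$.*

## IV. The Effective Free Energy

From now on we consider the standard game. The drift $\bar\omega$, the biases and the spread of the $\beta_i$ all spoil (4). A small violation of detailed balance can accumulate over the exponentially long times on which the chain equilibrates, so (3) cannot simply be used as an approximation. We first construct the functional that replaces it. The letters $C$ and $\gamma$ denote positive constants.

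### A. Regular samples

Let $\mathcal H=\ell^2\oplus\ell^2$. For $h=(u,v)\in\mathcal H$ put

$$S(h)=\sum_ku_k\xi^k+\frac1{\sqrt2}\sum_kv_kZ_k .$$

Here all variables are independent, the $Z_k$ are standard Gaussian, and $\xi^k$ takes the values $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Thus $\mathbb ES^2=|h|^2/2$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. We identify $\mathbb R^p$ with the first $p$ coordinates of $u$. Define

$$G(y)=\int W(d\beta,dq)\,\frac{\log\cosh\beta(y+q)+\log\cosh\beta(y-q)}{2\beta},$$

$$\Psi(h)=\mathbb E\,G(S(h)),\qquad F(h)=\Psi(h)-\tfrac12|h|^2.\tag{6}$$

The function $G$ is even and 1-Lipschitz, and $G(y)\ge|y|-C$. Its second derivative is positive, vanishes at infinity, and is bounded and analytic in a strip. Hence $\Psi$ is even and convex, $\nabla\Psi$ is Lipschitz, and $|\nabla\Psi|\le1$. Hölder's inequality gives $\Psi(h)\ge|h|/\sqrt6-C$.

Moreover $\Psi$ is strongly convex on bounded sets. Its Hessian form is $\mathbb E[S(w)^2G''(S(h))]$, and by the fourth moment bound at least half of $\mathbb ES(w)^2$ comes from an event $|S(h)|\le C$.

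The sample version of $\Psi$ is

$$\Psi_N(x)=\frac1N\sum_i\beta_i^{-1}\log\cosh\beta_i(q_i(0)+\xi_i\cdot x),$$

and $\mathbb E[m|x]=\nabla\Psi_N(x)$. We call a sample *$\epsilon$-regular* if:

- $1/\epsilon\le p\le\epsilon N$ and $|\bar\omega|\le\epsilon$;
- $N^{-1}\sum_i(\xi_i\cdot x)^2\le|x|^2$ for all $x$;
- for $|x|\le1/\epsilon$, the quantities $\Psi_N(x)$ and $N^{-1}\sum_i|\xi_i\cdot x|$ are within $\epsilon$ of $\Psi(x)$ and $\mathbb E|S(x)|$ respectively.

For each $\epsilon$ and each sufficiently small fixed $\alpha$, the sample is $\epsilon$-regular with probability tending to one. Indeed, $|\bar\omega|^2\to\alpha/2$. For fixed $x$, each of the three averages deviates from its mean by a given amount with probability at most $2e^{-\gamma N}$, where $\gamma$ does not depend on $p$. A net of fixed mesh has only $e^{Cp}$ points.

A *regular sequence* is a sequence of $\epsilon_n$-regular samples with $\epsilon_n\to0$. Along it, $|m|\le1$ and $|a|\le2$. Convexity and the Lipschitz bound on $\nabla\Psi$ give $|\nabla\Psi_N-\nabla\Psi|\to0$ uniformly on bounded sets. Hoeffding's inequality and a net of $5^p$ directions then give, for fixed $\delta>0$ and large $n$, uniformly for bounded $x$,

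$$\Pr\big(|a-\nabla\Psi(x)|>\delta\,\big|\,x\big)\le e^{-\delta^2N/40}.\tag{7}$$

Next we show that the chain is positive recurrent. Put $\hat x=x/|x|$. By convexity and the lower bound on $\Psi$, there is an $R$ such that $\hat x\cdot\nabla\Psi_N(x)\ge1/3$ for $|x|\ge R$. Enlarging $R$, we obtain for such $x$ and the next state $x'$

$$|x'|-|x|\le-2\hat x\cdot a+\frac{2|a|^2}{|x|}\le-2\hat x\cdot(m-\mathbb Em)-\frac12 .$$

Hoeffding's lemma gives $\mathbb E[e^{N|x'|/8}|x]\le e^{-N/32}e^{N|x|/8}$ there.

Some state is therefore recurrent, so every step can be undone by a finite sequence of steps. The accessible states thus form a group, on which the chain is irreducible. Foster's criterion gives a unique stationary law $\pi$, with

$$\mathbb E_\pi\,e^{N|x|/8}\le2e^{N(R+4)/8}.\tag{8}$$

### B. Profiles

The *profile* of $h=(u,v)$ is $[h]=(\rho,u^*)$, where $\rho=|h|$ and $u^*$ is the decreasing rearrangement of $(|u_k|)$. Profiles form a space $\mathcal X$ with metric $|\rho-\rho'|+\|u^*-u'^*\|_\infty$. Closed bounded sets are compact, since $u_k^*\le\rho/\sqrt k$. A bid vector spread thinly over many information values has a profile close to that of some $(0,v)$.

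We write $(h_n^1,\dots,h_n^l)\Rightarrow(h^1,\dots,h^l)$ if all scalar products converge and if the $u$-parts converge in the supremum norm after a signed permutation of coordinates. The permutation may depend on $n$ but is common to the tuple. This convergence is preserved by linear combinations, and for one vector it means $[h_n]\to[h]$. The next lemma is proved in Appendix A.

**Lemma 1.**

*(a) Every bounded sequence of tuples has a convergent subsequence.*

*(b) If $h_n\Rightarrow h$ and $\theta\in\mathcal H$, there are $\theta_n$ with $(h_n,\theta_n)\Rightarrow(h,\theta)$. If $h_n\in\mathbb R^{p_n}$ with $p_n\to\infty$, one can take $\theta_n\in\mathbb R^{p_n}$.*

*(c) If $(h_n,\theta_n)\Rightarrow(h,\theta)$, then $S(\theta_n)\to S(\theta)$ in law, $\Psi(\theta_n)\to\Psi(\theta)$, and $(h_n,\theta_n,\nabla\Psi(\theta_n))\Rightarrow(h,\theta,\nabla\Psi(\theta))$.*

Hence $F$, $|\nabla F|$ and the mean dynamics $\mathcal T[h]=[h-2\nabla\Psi(h)]$ are well defined and continuous on $\mathcal X$.

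### C. Two-cycles

A critical point of $F$ satisfies $\nabla\Psi(h)=h$, so the mean dynamics sends $h$ to $-h$. The profiles of critical points form a compact set $\mathcal K$.

Write $\tanh(y/2)=\sum_{j\ge0}t_jy^{2j+1}$, where $t_0=\frac12$ and no $t_j$ vanishes. Since $\mathbb E[\xi e^{y\xi}]=\tanh(y/2)\,\mathbb Ee^{y\xi}$, every polynomial $P$ satisfies

$$\mathbb E[\xi P(y\xi)]=\sum_jt_jy^{2j+1}\,\mathbb EP^{(2j+1)}(y\xi).$$

Apply this to the Taylor polynomial of $G'$ of degree $2l+2$ at $S-u_k\xi^k$, and integrate by parts in the Gaussian variables. Uniformly in $h$ and $k$ we find

$$\frac{\partial\Psi}{\partial u_k}=\sum_{j=0}^lt_ju_k^{2j+1}\,\mathbb EG^{(2j+2)}(S)+O(|u_k|^{2l+3}),\qquad\nabla_v\Psi=\tfrac12v\,\mathbb EG''(S).\tag{9}$$

**Lemma 2.**

*(a) A critical point has only finitely many nonzero $u_k$.*

*(b) $\mathcal K$ is a countable union of images of connected, smooth, finite-dimensional manifolds of critical points, which we call strata. In particular $F(\mathcal K)$ is countable.*

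*(c) At a critical point with $v\ne0$, one can increase $F$ by an arbitrarily small change of $|v|$ and of one vanishing coordinate of $u$.*

*Proof.* (a) Put $H(y)=\mathbb EG''(y+S)$, which is even and analytic. Suppose that $\partial\Psi/\partial u_k=u_k$ holds along nonzero $u_k\to0$. Then (9) forces $H(0)=2$ and $H^{(2j)}(0)=0$ for all $j\ge1$. So $H\equiv2$, although $H$ vanishes at infinity.

(b) Fix a unit Gaussian direction $e$. By (a), each critical profile is represented in some $\mathbb R^n\oplus\{0\}$ or $\mathbb R^n\oplus(0,\infty)e$. On these sets $F$ is real analytic, and its transverse derivatives vanish by symmetry. Every real analytic set is a countable union of connected analytic submanifolds [23].

(c) Put $\tau_0=|v|^2/2$, $S_0=\sum u_k\xi^k$ and

$$\psi(y,\tau)=\mathbb EG\big(S_0+y+\sqrt{\tau_0+\tau}\,Z\big)-y^2-\tau.$$

Switching on a new coordinate $y$ and changing $\tau_0$ by $\tau$ changes $F$ by $\frac12[\psi(0,\tau)+\psi(y,\tau)]-\psi(0,0)$. The function $\psi$ solves $\partial_\tau\psi=\frac12\partial_y^2\psi$, and $\psi(\cdot,0)$ is even, analytic and not constant. Hence, for some $j\geq 1$ and $b\ne0$,

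$$\psi(\epsilon y,\epsilon^2\tau)-\psi(0,0)=b\,\epsilon^{2j}P(y,\tau)+o(\epsilon^{2j}).$$

Here $P$ is the heat polynomial with $P(y,0)=y^{2j}$, and $P(y,-1)$ is the Hermite polynomial $\mathrm{He}_{2j}(y)$.

If $b>0$, take $(y,\tau)=(1,0)$. If $b<0$, take $\tau=-1$ and $y$ with $\mathrm{He}_{2j}(0)+\mathrm{He}_{2j}(y)<0$. For odd $j$ the choice $y=0$ works. For even $j$ the first local minimum on $y>0$ works. Indeed, $\mathrm{He}_{2j}^2+(\mathrm{He}_{2j}')^2/(2j)$ has derivative $y(\mathrm{He}_{2j}')^2/j$, so successive extrema grow in modulus. ∎

## V. Transition Costs

Let $\Psi^*(z)=\sup_\theta[\theta\cdot z-\Psi(\theta)]$. Define

$$J(h,z)=\Psi(h)+\Psi^*(z)-h\cdot z,\qquad c(X,Y)=\inf\{J(h,z):[h]=X,\ [h-2z]=Y\}.\tag{10}$$

We have $J\ge0$, with equality exactly when $z=\nabla\Psi(h)$, and $J=\infty$ for $|z|>1$. By Lemma 1(b,c), $\Psi^*$ is lower semicontinuous under $\Rightarrow$. By Lemma 1(a), finite infima in (10) are attained and $c$ is lower semicontinuous. In particular $c(X,Y)=0$ exactly when $Y=\mathcal TX$.

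Appendix B proves that $c$ governs the steps of the chain.

**Lemma 3.** *Along a regular sequence let $[x_n]\to X$. For closed $D$ and open $O$ in $\mathcal X$,*

$$\limsup\frac1N\log\Pr([x']\in D\,|\,x_n)\le-\beta_-\inf_Dc(X,\cdot),$$

$$\liminf\frac1N\log\Pr([x']\in O\,|\,x_n)\ge-\beta_+\inf_Oc(X,\cdot).$$

The counterpart of (4) is the following identity, in which $h'=h-2z$:

$$J(h,z)-F(h)=\Psi^*\Big(\frac{h-h'}2\Big)+\frac12\,h\cdot h'.\tag{11}$$

Its right side is symmetric in $h$ and $h'$, because $\Psi^*$ is even. Let $d(X,Y)$ be the infimum of the total cost $\sum_tc(X_t,X_{t+1})$ over finite paths from $X$ to $Y$. Then

$$c(X,Y)-F(X)=c(Y,X)-F(Y),\qquad d(X,Y)-F(X)=d(Y,X)-F(Y).\tag{12}$$

In particular $d(X,Y)\ge F(X)-F(Y)$.

**Lemma 4.**

*(a) $F(\mathcal TX)\ge F(X)$, with equality only on $\mathcal K$. A path of $L$ steps inside a fixed compact set disjoint from $\mathcal K$ costs at least $\gamma L-C$.*

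*(b) If $X_n\to K\in\mathcal K$, then $d(X_n,K)+d(K,X_n)\to0$. Also, $d$ vanishes between points of one stratum and is bounded on $\mathcal K\times\mathcal K$.*

*(c) For every $X$ there is a $K\in\mathcal K$ with $d(X,K)=0$.*

*Proof.* (a) By (12), $F(\mathcal TX)-F(X)=c(\mathcal TX,X)\ge0$. Suppose that $c(X,Y)=c(Y,X)=0$, and let $(h,z)$ attain the first cost. By (11), $J(h',-z)=0$, so $\nabla\Psi(h')=-z=\nabla\Psi(-h)$. Strict convexity gives $h'=-h$. Hence $z=h$ and $X\in\mathcal K$.

The lower semicontinuous function $c(X,Y)+c(Y,X)$ is therefore bounded away from zero on the given compact set. By (12), the cost of a path is half the sum of these terms, plus $\frac12[F(X_0)-F(X_L)]$.

(b) Strong convexity gives $J(h,z)\le C|z-\nabla\Psi(h)|^2$ when $h$ is bounded and $|z-\nabla\Psi(h)|$ is small. The choice $z=h+w/2$ leads from $h$ to $-(h+w)$. Thus, when $|\nabla F(h)|+|w|$ is small,

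$$c([h],[h+w])\le C\big(|\nabla F(h)|+|w|\big)^2 .$$

Consider a curve of length at most $\ell$, in a bounded set, on which $|\nabla F|\le\eta$ with $\eta$ small. Cutting it into $\lceil\ell/\eta\rceil$ pieces shows that its end points satisfy

$$d\le C\eta(\ell+\eta)\tag{13}$$

in both directions. Letting $\eta\to0$ proves the claim about strata.

Now let $X_n=[h_n]\to K=[(u,v)]$. Decompose $h_n=u^{(n)}+w_n$ as in Appendix A. Rotate $w_n$ through a right angle into a unit Gaussian direction $e_n\perp w_n$, and then move linearly to $(u,|v|e_n)$. These curves have bounded length, and their profiles tend uniformly to $K$. So (13) applies with $\eta\to0$.

Finally, if $h$ is critical, then $c([h],0)\le J(h,h/2)\le\frac12J(h,0)=\frac12[\Psi(h)-\Psi(0)]$. With (12), this bounds $d$ on $\mathcal K\times\mathcal K$.

(c) The orbit of $X$ under $\mathcal T$ is bounded, since $F$ does not decrease along it and $F\to-\infty$ at infinity. By (a) it has a limit point in $\mathcal K$. Now apply (b). ∎

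## VI. The First Time Steps

Before turning to the stationary state, we examine fixed times $t$, which are the times described by the generating functional equations. We restrict all events to $\epsilon$-regular samples, with $\epsilon$ small and fixed.

Fix $\mu$. Let $(\tilde x,\tilde s)$ be the game with the same noise variables in which $\tilde x^\mu$ is held at zero. Then $\tilde s$ is independent of the $\mu$-th entries of the strategies. We claim that, for all $t$ and $\eta>0$, the probability of $|x(t)-\tilde x(t)|>\eta$ is exponentially small in $N$, uniformly in $\mu$.

Suppose that $|x(t)-\tilde x(t)|\le\eta$. Then the scores in the two games differ by at most $\eta$ on average. Given the past, the events $s_i\ne\tilde s_i$ are independent, with mean probability at most $\beta_+\eta/2$. Outside an exponentially rare event their frequency is at most $\beta_+\eta$, and so $|m(s)-m(\tilde s)|\le2\sqrt{\beta_+\eta}$.

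The $\mu$-th component of $\bar\omega+m(\tilde s)$ is an average of $N$ independent signs. Its modulus is at most $\eta$ outside an exponentially rare event. Hence

$$|x(t+1)-\tilde x(t+1)|\le3\eta+4\sqrt{\beta_+\eta},$$

and the claim follows by induction on $t$.

A union bound over $\mu$ now gives $\|x(t)\|_\infty\to0$, and so $\|a(t)\|_\infty\to0$. Regularity and the central limit theorem give

$$|a|^2=a\cdot\bar\omega+\frac1N\sum_is_i\,\xi_i\cdot a\le3\epsilon+\mathbb E|S(a)|=3\epsilon+\frac{|a|}{\sqrt\pi}+o(1).$$

**Theorem 2.** *For every $\delta>0$, every sufficiently small $\alpha$ and every fixed $t$, the standard game satisfies $\max_\mu|a^\mu(t)|\to0$ in probability and $\Pr(\alpha\sigma_t^2\le1/\pi+\delta)\to1$ as $N\to\infty$. The threshold on $\alpha$ does not depend on $t$.*

## VII. Stationary State for Small $\alpha$

We say that a property *holds for small $\alpha$* if there are $\alpha_0,\kappa>0$ with the following effect. For every fixed $\alpha\le\alpha_0$, with probability tending to one over the sample, the property has stationary probability at least $1-e^{-\kappa N}$.

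To prove such a statement, it suffices to show that every regular sequence has a subsequence along which the property fails with exponentially small probability. For then some $\epsilon>0$ has failure probability at most $e^{-\epsilon N}$ for all $\epsilon$-regular samples.

### A. Flux balance

By (8), the stationary laws of $[x]$ along a regular sequence are exponentially tight. A subsequence therefore obeys a large deviation principle at speed $N$, with a rate function $V$ that has compact level sets ([24], Lemma 4.1.23).

Lemma 3 holds for all choices of $x_n$ and along all subsequences, so its bounds are locally uniform in $X$. Conditioning step by step, and covering compact sets by small balls, gives bounds for stationary paths of any fixed length $L$. The upper bound for closed sets and the lower bound for open sets hold with the respective rates

$$V(X_0)+\beta_-\sum_{t<L}c(X_t,X_{t+1})\qquad\text{and}\qquad V(X_0)+\beta_+\sum_{t<L}c(X_t,X_{t+1}).\tag{14}$$

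We draw three consequences.

First, applying stationarity to shrinking balls around the end point of a path gives

$$V(Y)\le V(X)+\beta_+d(X,Y).\tag{15}$$

Since $V$ vanishes somewhere, Lemma 4(b,c) shows that $V$ is finite and continuous on $\mathcal K$, and constant on each stratum.

Second, the same reasoning with the upper bound gives $V(Y)\ge\min_X[V(X)+\beta_-c(X,Y)]$. If $V(Y)<\infty$, iteration produces an infinite backward path of finite total cost inside the compact set $\{V\le V(Y)\}$. By Lemma 4(a) it has a limit point $K\in\mathcal K$. Lemma 4(b) and lower semicontinuity then give

$$V(Y)\ge V(K)+\beta_-d(K,Y).\tag{16}$$

Third, split $\mathcal K$ into disjoint nonempty compact sets $\mathcal K_1$ and $\mathcal K_2$. We claim that

$$\inf\big[V(K_2)+\beta_-d(K_2,K_1)\big]\le\inf\big[V(K_1)+\beta_+d(K_1,K_2)\big],\tag{17}$$

where both infima run over $K_1\in\mathcal K_1$ and $K_2\in\mathcal K_2$.

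To see this, fix $\eta>0$ and choose open neighbourhoods $O_j$ of $\mathcal K_j$ with disjoint closures. By Lemma 4(b) we may assume that each $X\in\bar O_j$ satisfies $d(X,K)+d(K,X)\le\eta$ for some $K\in\mathcal K_j$. Let $\Phi_{12}$ be the stationary probability that $[x(0)]\in O_1$ and that the next visit to $O_1\cup O_2$ is to $O_2$. Define $\Phi_{21}$ likewise. The two kinds of crossing alternate, so $\Phi_{12}=\Phi_{21}$.

A passage from $O_1$ to $O_2$ in $L$ steps contains a crossing, so it has probability at most $L\Phi_{12}$. By (14), the exponential decay rate of $\Phi_{12}$ is at most the right side of (17).

A crossing from $O_2$ to $O_1$ either takes at most $L$ steps or avoids $O_1\cup O_2$ at $L$ consecutive times. By (14) and (15), the first event has rate at least the left side of (17) minus $3\beta_+\eta$. The rate of the second event tends to infinity with $L$. Indeed, by (15), paths of rate at most $M$ stay in the compact set $\{V\le M\beta_+/\beta_-\}$, and Lemma 4(a) applies. Letting $L\to\infty$ and then $\eta\to0$ proves (17).

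### B. Homogeneous decision noise

Let $\beta_-=\beta_+=\beta$, and put $U=V+\beta F$. On $\mathcal K$ this function is continuous, and it is constant on each stratum. Hence $U(\mathcal K)$ is compact and countable.

If $U(\mathcal K)$ has more than one point, it has a gap. We can then split $\mathcal K$ so that $U(K_2)\ge U(K_1)+\gamma$ for all $K_1\in\mathcal K_1$ and $K_2\in\mathcal K_2$. By (12),

$$V(K_2)+\beta d(K_2,K_1)=V(K_1)+\beta d(K_1,K_2)+U(K_2)-U(K_1).$$

Both sides of (17) are finite, so this contradicts (17). Thus $U$ equals a constant $U_0$ on $\mathcal K$.

Now take any $Y$, and choose $K\in\mathcal K$ with $d(Y,K)=0$. Then $d(K,Y)=F(K)-F(Y)$, and (15) gives $U(Y)\le U_0$. Conversely, (16) and the bound $d(K,Y)\ge F(K)-F(Y)$ give $U(Y)\ge U_0$. Since $\min V=0$, we conclude that $V=\beta(\max F-F)$, whichever subsequence was chosen.

Let $\mathcal M$ be the set of profiles that maximise $F$. When $[x]$ is close to $\mathcal M\subset\mathcal K$, the vector $\nabla\Psi(x)$ is close to $x$. So by (7) and (2), $a(t)$ is close to $x(t)$ and $x(t+1)$ is close to $-x(t)$. Together with Lemma 2(a,c), this gives the main result.

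**Theorem 3.** *Consider the standard game with $\beta_i=\beta$ and any compactly supported law of initial biases. Along every regular sequence, the stationary law of $[x]$ obeys a large deviation principle at speed $N$ with rate function*

$$V=\beta\,(\max F-F),$$

*where $F$ is given by (6). Every maximiser of $F$ has $v=0$ and finitely many nonzero $u_k$. For every $\delta>0$, the bounds*

$$\mathrm{dist}([a(t)],\mathcal M)\le\delta,\qquad|a(t+1)+a(t)|\le\delta$$

*hold for small $\alpha$. In particular, as $N\to\infty$ and then $\alpha\to0$, $\alpha\sigma^2$ is confined between the smallest and the largest value of $\rho^2$ on $\mathcal M$.*

### C. Inhomogeneous decision noise

For general $W$ we do not identify $V$, but we can restrict its zeros. Let $K\in\mathcal K$ with $V(K)=0$, and let $\gamma>0$. Choose a level between $F(K)$ and $F(K)+\gamma$ outside the countable compact set $F(\mathcal K)$. If $\mathcal K$ has points above this level, split it there, with $\mathcal K_2$ the upper part. The left side of (17) is positive, because $d(K_2,K_1)\ge F(K_2)-F(K_1)$. Hence

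$$\inf\{d(K,K'):K'\in\mathcal K,\ F(K')\ge F(K)+\gamma\}>0.\tag{18}$$

It follows that all zeros of $V$ lie in $\mathcal K$. Indeed, if $V(Y)=0$, then (16) gives a $K$ with $V(K)=d(K,Y)=0$, and Lemma 4(c) gives a $K'$ with $d(\mathcal TY,K')=0$. Thus $d(K,K')=0$ and

$$F(K)\le F(Y)\le F(\mathcal TY)\le F(K').$$

By (18) these are all equalities, so $Y\in\mathcal K$.

Now let $q_i(0)=0$, and put $\bar\beta=\int\beta\,dW=G''(0)$. If $\bar\beta\le2$, then for $h\ne0$

$$h\cdot\nabla\Psi(h)=\mathbb E[SG'(S)]<\bar\beta|h|^2/2\le|h|^2,$$

so $\mathcal K=\{0\}$.

Suppose that $\bar\beta>2$. Since $yG'''(y)<0$ for $y\neq0$, Gaussian integration by parts gives $\mathbb EG^{(4)}(\sqrt\tau Z)<0$ for $\tau>0$. Thus $\mathbb EG''(\sqrt\tau Z)$ decreases strictly from $\bar\beta$ to $0$. By (9), there are exactly two critical profiles with $u=0$: the origin and one Gaussian profile.

Each is represented by a point $h_*$ in a finite-dimensional subspace $E$ that is invariant under $h\mapsto2\nabla\Psi(h)-h$, and in which $h_*$ is an isolated critical point but not a local maximum.

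- For the origin, take for $E$ the $u_1$-axis. There the second derivative of $F$ is $\bar\beta/2-1>0$.
- For the Gaussian point, let $E$ be spanned by the $u_1$-axis and $v$. Lemma 2(c) shows that $h_*$ is not a local maximum. By (9), a nearby critical point has $\mathbb EG''(S)=2$ and $t_1u_1^3\,\mathbb EG^{(4)}(S)=O(|u_1|^5)$. This forces $u_1=0$, and the point is $h_*$.

Take $h_n\to h_*$ in $E$ with $F(h_n)>F(h_*)$. Fix a closed ball around $h_*$ that contains no other critical point. By Lemma 4(a), the orbit of $h_n$ must leave this ball. The map is Lipschitz and fixes $h_*$, so the orbit visits a fixed compact shell inside the ball. On that shell one step raises $F$ by at least some $\gamma>0$.

Lemma 4(b,c) now gives $K_n\in\mathcal K$ with $F(K_n)\ge F(h_*)+\gamma$ and $d([h_*],K_n)\to0$. By (18), $V([h_*])>0$.

So $V$ has no zero in the closed set $\{u=0\}$. As before, $a$ is close to $x$ when $[x]$ is close to $\mathcal K$. Hence, along the subsequence and for any $\delta_n\to0$, the event $\|a\|_\infty\le\delta_n$ is exponentially rare. Since this applies to every regular sequence, we obtain the following.

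**Theorem 4.** *Consider the standard game with $q_i(0)=0$ and any law of inverse temperatures with compact support in $(0,\infty)$.*

*(a) If $\bar\beta\le2$, then for every $\delta>0$ the bound $|a|\le\delta$ holds for small $\alpha$.*

*(b) If $\bar\beta>2$, there is a $\delta>0$ such that $\max_\mu|a^\mu|\ge\delta$ holds for small $\alpha$.*

It was predicted in [7], from the first two time steps, that the mean of $1/T$ decides whether the high-volatility state appears. Theorem 4 gives the threshold for logistic noise. Comparison with Theorem 2 shows that above this threshold the limits $t\to\infty$ and $N\to\infty$ do not commute.

## VIII. Stationary Volatility for Weak Noise

Let $\beta_i=\beta$ and $q_i(0)=q_0\ge0$. The functional $F$ differs by at most $(\log2)/\beta$ from

$$F_\infty(h)=\mathbb E\big[\max(q_0,|S|)-S^2\big].\tag{19}$$

By compactness, the maximisers of $F$ approach those of $F_\infty$ as $\beta\to\infty$.

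The nonzero critical points of $F_\infty$ with $u=0$ are those where the Gaussian density of $S$ at $q_0$ equals one. They have $\rho^2=1/\pi$ at $q_0=0$, and they exist only for $q_0\le(2\pi e)^{-1/2}$. These are the generating functional values. We now find the maximisers.

*No bias.* For every real $y$,

$$|y|-y^2\le\frac16-\sum_{j\ge1}\frac{\cos2\pi jy}{\pi^2j^2},\tag{20}$$

with equality exactly when $|y|\le1$. Indeed, the right side is the periodic extension of $y-y^2$ from $[0,1]$. Moreover

$$\mathbb E\cos2\pi jS=e^{-\pi^2j^2|v|^2}\prod_k\cos^2(\pi ju_k)\ge0 .$$

Hence $F_\infty\le1/6$.

Equality holds exactly when $|S|\le1$ almost surely and the product vanishes for every $j$. The first condition means that $v=0$ and $\sum|u_k|\le1$. The second, for $j=2^{l-1}$, requires some $u_k$ to be an odd multiple of $2^{-l}$. Different $l$ require different $k$, so necessarily $u^*=(\frac12,\frac14,\frac18,\dots)$. This sequence satisfies both conditions. For it, $S$ is the difference of two independent uniform variables on $[0,1]$, so that $\mathbb E|S|=\frac13$ and $\rho^2=\frac13$.

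*Plateaus.* Let $q_0=2^{-n}/3$ with $n\geq1$. Let $S'$ be an independent copy of $\sum_{k>n}2^{-k}\xi^k$, so that $\mathbb E|S'|=q_0$. By convexity and symmetry, $\max(q_0,|y|)\le\mathbb E|y+S'|$, with equality for $y\in2^{-n}\mathbb Z$. The unbiased case, applied to $S+S'$, gives

$$F_\infty(h)\le\mathbb E\big[|S+S'|-(S+S')^2\big]+\mathbb ES'^2\le\tfrac16+\mathbb ES'^2 .$$

Equality holds exactly when $h$ has the profile of $h_*=(\frac12,\dots,2^{-n})$.

For biases near $2^{-n}/3$, the function $\max(q_0,|y|)$ is affine in a fixed neighbourhood of each point of $2^{-n}\mathbb Z$, with a slope that does not depend on $q_0$. The fourth moment bound then gives, uniformly in such $q_0$,

$$F_\infty(h_*+w)=F_\infty(h_*)-\tfrac12|w|^2+O(|w|^4).$$

The linear term is absent because it does not depend on $q_0$ and vanishes at $q_0=2^{-n}/3$. By compactness, the maximisers for nearby $q_0$ have profiles close to $[h_*]$. Since $h_*$ has no Gaussian part, they are close to $h_*$ in norm after a signed permutation. They therefore have the profile $[h_*]$.

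*The critical bias.* If $q_0>\frac14$, the bound $|y|-y^2\le\frac14$ shows that $h=0$ is the only maximiser. If $q_0<\frac14$, the vector $u=(\frac12,0,\dots)$ gives $F_\infty=q_0/2+\frac18>q_0$, so $h=0$ is not a maximiser.

Put $b=\frac18-q_0/2$, and suppose that $0<2\pi^2b<1$. Since $|\cos\pi y|\le\pi\big||y|-\frac12\big|$,

$$\max(q_0,|y|)-y^2\le q_0+b(1-\cos2\pi y),$$

with equality only at $y=0,\pm\frac12$. Hence $F_\infty\le q_0+b$, with equality only for the profile of $(\frac12,0,\dots)$.

Combining these results with Theorem 3 gives the volatility.

**Theorem 5.** *Consider the standard game with $\beta_i=\beta$ and $q_i(0)=q_0\geq0$. Take the limits $t\to\infty$, $N\to\infty$, $\alpha\to0$ and $\beta\to\infty$ in this order, with intermediate limits understood as upper and lower limits in probability.*

*(a) If $q_0=0$, the ordered values of $|a^\mu|$ tend to $\frac12,\frac14,\frac18,\dots$, and $\alpha\sigma^2\to\frac13$.*

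*(b) For each $n\ge1$ and all $q_0$ in a neighbourhood of $2^{-n}/3$, they tend to $\frac12,\dots,2^{-n},0,\dots$, and $\alpha\sigma^2\to\frac13(1-4^{-n})$.*

*(c) For $q_0<\frac14$, $\alpha\sigma^2$ stays bounded away from zero. It tends to $\frac14$ for $\frac14-\pi^{-2}<q_0<\frac14$, and to $0$ for $q_0>\frac14$.*

In particular, take $q_0=0$, a large fixed $\beta$ and a small fixed $\alpha$. With probability tending to one, the stationary value of $\alpha\sigma^2$ exceeds $0.33$, whereas its value at any fixed time is below $0.32$.

## IX. Discussion

We have determined stationary states of the noisy batch game in the regime where it oscillates. For anti-correlated strategies, uniform noise and no bias, the game samples the Hopfield model for every $\alpha<1$. For the standard game with uniform noise and $\alpha\to0$, it maximises the free energy of a Hopfield model with diluted patterns. The generating functional equations describe fixed times, at which the bids are spread over all information values. The corresponding Gaussian states are never maxima of $F$. In the high-volatility stationary state, a finite fraction of all agents herds on a few information values.

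The results for the standard game hold at fixed small $\alpha$, but with errors that vanish only as $\alpha\to0$, and our thresholds $\alpha_0$ are not explicit. They do not resolve volatilities of order one. We have not treated multiplicative noise, strictly deterministic agents or the on-line game.

Two natural questions remain. The first is the time needed for condensation, which diverges with $N$ by Theorem 2. The second is whether the plateaus of Theorem 5(b) fill the intervals $2^{-n-2}<q_0<2^{-n-1}$, as a comparison of their values of $F_\infty$ suggests.

## Appendix A: Compactness of Profiles

We prove Lemma 1.

(a) For each coordinate $k$, collect the $k$-th entries of the $u$-parts into a column vector. Permute the coordinates so that the $n$ longest columns come first, in decreasing order. The $k$-th column then has length at most $C/\sqrt{\min(k,n)}$. A diagonal subsequence converges in the supremum norm, and we may assume that the scalar products converge too. By Fatou's lemma, the limiting Gram matrix minus the Gram matrix of the limiting $u$-parts is positive semidefinite. Realise this difference as the Gram matrix of the $v$-parts.

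(b) Let $h_n\Rightarrow h=(u,v)$. Relabel the coordinates so that the $u$-part of $h_n$ tends to $u$ in the supremum norm. If $h_n\in\mathbb R^{p_n}$, this can be done within $\mathbb R^{p_n}$, because for each $\eta>0$ only the finitely many entries with $|u_k|\ge\eta$ need to be matched. Otherwise put $p_n=n$.

Choose $k_n\to\infty$ slowly, with $k_n\le p_n/3$, so that the first $k_n$ coordinates of $h_n$ form a vector $u^{(n)}\to u$ in $\ell^2$. The remainder $w_n=h_n-u^{(n)}$ has uniformly small $u$-coordinates, and $|w_n|\to|v|$.

Take two flat unit vectors with disjoint supports of size $\lfloor p_n/3\rfloor$ inside $(k_n,p_n]$. Some unit combination $e_n$ of them is orthogonal to $w_n$, and $\|e_n\|_\infty\to0$. Write $\theta=(u',\lambda v+v')$ with $v'\perp v$. Then

$$\theta_n=(u'_k)_{k\le k_n}+\lambda w_n+|v'|e_n$$

has the required limit.

(c) Decompose $\theta_n$ in the same way, and apply Lindeberg's theorem to the remainder. This shows that $S(\theta_n)\to S(\theta)$ in law, jointly with any $\xi^k$. Second moments are bounded, so $\Psi(\theta_n)\to\Psi(\theta)$. By (9),

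$$\nabla\Psi(\theta)=\tfrac12\,\mathbb EG''(S(\theta))\,\theta+g(\theta),$$

where $g(\theta)$ has no $v$-part and $|g_k(\theta)|\le C|\theta_k|^3$. The scalar factors converge, and $g(\theta_n)\to g(\theta)$ coordinatewise. The cubic bound makes this convergence hold in $\ell^2$. The claim follows. ∎

## Appendix B: Large Deviations of One Step

We prove Lemma 3.

*Upper bound.* For $\theta\in\mathbb R^p$,

$$\mathbb E\big[e^{\beta_is_i\xi_i\cdot(\theta-x)}\,\big|\,x\big]=\frac{\cosh\beta_i(q_i(0)+\xi_i\cdot\theta)}{\cosh\beta_i(q_i(0)+\xi_i\cdot x)} .$$

Jensen's inequality, with exponents $\beta_-/\beta_i\le1$, gives

$$\mathbb E\big[e^{\beta_-N(\theta-x)\cdot m}\,\big|\,x\big]\le e^{\beta_-N[\Psi_N(\theta)-\Psi_N(x)]}.$$

Put

$$J_n(z)=\max_{\theta\in\mathbb R^p,\ |\theta|\le1/\epsilon_n}\big[(\theta-x_n)\cdot z-\Psi(\theta)+\Psi(x_n)\big].$$

A net of mesh $\epsilon_n$ in this ball has at most $(3/\epsilon_n^2)^p=e^{o(N)}$ points. Regularity therefore gives $\mathbb E[e^{\beta_-NJ_n(m)}|x_n]\le e^{o(N)}$.

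Let $m_n$ minimise $J_n$ among the values of $m$ that lead into $D$. The probability of entering $D$ is at most $e^{-\beta_-NJ_n(m_n)+o(N)}$. Pass to a subsequence that realises $\liminf J_n(m_n)$ and along which $(x_n,m_n)\Rightarrow(h,z)$. Since $\bar\omega\to0$, we have $[h]=X$ and $[h-2z]\in D$.

For any $\theta\in\mathcal H$, Lemma 1(b) supplies $\theta_n\in\mathbb R^p$ with $(m_n,\theta_n)\Rightarrow(z,\theta)$. Hence

$$\liminf J_n(m_n)\ge(\theta-h)\cdot z-\Psi(\theta)+\Psi(h).$$

The supremum of the right side over $\theta$ is $J(h,z)$, which is at least $\inf_Dc(X,\cdot)$.

*Lower bound.* Take $(h,z)$ with $[h]=X$, $[h-2z]\in O$ and $J(h,z)<\infty$. For $\eta>0$ let $\theta$ minimise $\Psi(\theta)-\theta\cdot z+\frac\eta2|\theta-h|^2$, and put

$$z_\eta=\nabla\Psi(\theta)=z-\eta(\theta-h).$$

Comparison with $\theta=h$ gives $\frac\eta2|\theta-h|^2\le J(h,z)$, so $z_\eta\to z$ as $\eta\to0$. Also

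$$J(h,z_\eta)=\Psi(h)-\Psi(\theta)+(\theta-h)\cdot z-\eta|\theta-h|^2\le J(h,z).$$

Fix $\eta$ so small that $[h-2z_\eta]\in O$. Choose $\theta_n\in\mathbb R^p$ with $(x_n,\theta_n)\Rightarrow(h,\theta)$, and let $Q$ be the law of the choices in the state $\theta_n$.

Under $Q$, the vector $m$ has mean $\nabla\Psi(\theta_n)+o(1)$ and total variance at most $p/N\to0$. By Lemma 1(c), the event $B=\{[x_n-2a]\in O\}$ has $Q(B)\to1$.

The relative entropy $H$ of $Q$ with respect to the true law $\Pr(\cdot|x_n)$ is a sum over agents. The $i$-th term is $\beta_i$ times the Bregman divergence of the $i$-th convex summand of $N\Psi_N$. Therefore

$$\frac HN\le\beta_+\big[\Psi_N(x_n)-\Psi_N(\theta_n)-\nabla\Psi_N(\theta_n)\cdot(x_n-\theta_n)\big]\to\beta_+J(h,z_\eta).$$

The entropy inequality $\log\Pr(B|x_n)\ge-(H+\log2)/Q(B)$ completes the proof. ∎

## References

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

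[2] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).

[3] A. Cavagna, Phys. Rev. E **59**, R3783 (1999).

[4] A. Cavagna, J. P. Garrahan, I. Giardina and D. Sherrington, Phys. Rev. Lett. **83**, 4429 (1999).

[5] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).

[6] J. A. F. Heimel and A. C. C. Coolen, Phys. Rev. E **63**, 056121 (2001).

[7] A. C. C. Coolen, J. A. F. Heimel and D. Sherrington, *Dynamics of the batch minority game with inhomogeneous decision noise*, arXiv:cond-mat/0106635.

[8] M. Hart, P. Jefferies, N. F. Johnson and P. M. Hui, *Crowd-anticrowd theory of the Minority Game*, arXiv:cond-mat/0005152.

[9] T. Galla and D. Sherrington, *Strategy correlations and timing of adaptation in Minority Games*, arXiv:cond-mat/0503743.

[10] P. Peretto, Biol. Cybern. **50**, 51 (1984).

[11] S. L. Adler, Phys. Rev. D **23**, 2901 (1981).

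[12] E. Goles and J. Olivos, Discrete Math. **30**, 187 (1980).

[13] E. Litman, *The origin of edge of stability*, arXiv:2604.20446.

[14] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems* (Springer, 1984).

[15] C. Mukherjee and S. R. S. Varadhan, Ann. Probab. **44**, 3934 (2016).

[16] A. Ali, J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa and J.-C. Mourrat, *Free energy of the Hopfield model*, arXiv:2611.03306.

[17] E. Agliari, A. Barra, A. Galluzzi, F. Guerra and F. Moauro, Phys. Rev. Lett. **109**, 268101 (2012).

[18] H. M. Yang, Y. S. Ting and K. Y. M. Wong, *Cascades of dynamical transitions in an adaptive population*, arXiv:physics/0609230.

[19] K. Wawrzyniak and W. Wiślicki, *Phenomenology of minority games in efficient regime*, arXiv:0907.3231.

[20] R. L. Plackett, Biometrika **34**, 120 (1947).

[21] H. H. Nguyen and M. M. Wood, Invent. Math. **228**, 1 (2022).

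[22] M. Talagrand, Probab. Theory Relat. Fields **110**, 177 (1998).

[23] S. Łojasiewicz, *Ensembles semi-analytiques* (IHÉS, 1965); E. Bierstone and P. D. Milman, Publ. Math. IHÉS **67**, 5 (1988).

[24] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. (Springer, 1998).
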